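\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Couplings of wide marginals with a prescribed bounded difference: convex order and resonance, with an application in toxicology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which laws $Y-X$ can have when the laws of $X$ and $Y$ are given, for bounded differences and marginals that are wide in comparison. A convex order inequality and an inequality between characteristic functions are necessary. We prove that these two conditions, each taken with a margin, are sufficient when one marginal is a dilated smooth unimodal law and the other differs from it by a smooth bounded shift of quantiles that levels off in the tails. The difference may be discrete, singular or absolutely continuous. For equal normal, logistic or Cauchy marginals this determines the least possible scale up to an additive constant. If the difference has a density that is locally bounded below on its supporting interval, convex order with a margin suffices by itself, for all marginal densities of small total variation, including uniform ones. We apply the results to injury thresholds in probit models.
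\end{abstract}

\section{Introduction and main results}\label{sec:intro}
Bj\"ornham, Br\"annstr\"om and Persson \cite{BBP} construct standard normal $X,Y$ with a joint density and $Y-X\leq\Delta$, so that a simulated individual passes two injury thresholds in the right order. The difference $Y-X$ determines how much more exposure the individual tolerates between the two injuries. A modeler would therefore like to choose its whole distribution, and not only a bound for it. Two things can prevent this.

Let $F_1,F_2$ be distribution functions with characteristic functions $\psi_1,\psi_2$. Call a random variable $Z$, or its law $\nu$, \emph{attainable} if there are $X\sim F_1$ and $Y\sim F_2$ with $Y-X\sim\nu$. Put
\begin{equation}
\varphi(t)=\E e^{itZ},\qquad \eta(t)=\E|e^{itZ}-\varphi(t)|,\qquad Z_*=F_2^{-1}(U)-F_1^{-1}(U),
\end{equation}
where $U$ is uniform on $(0,1)$. We write $Z'\cx Z$ if $\E h(Z')\leq\E h(Z)$ for all convex $h$.

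\begin{proposition}\label{pro:necessary}
If $Z$ is bounded and attainable, then
\begin{equation}\label{eqn:necessary}
Z_*\cx Z\quad\text{and}\quad|\psi_2(t)-\varphi(t)\psi_1(t)|\leq\eta(t)\ \text{ for all }t\in\RR.
\end{equation}
\end{proposition}

The short proof closes this section. The first condition is classical \cite{CSS}. The second is restrictive when $Z$ lies close to an arithmetic progression, since $\eta$ is then very small at some frequencies. We call such frequencies \emph{resonant}.

\begin{problem}\label{prb:main}
Given $F_1,F_2$, find the attainable laws. In particular, are there obstructions other than (\ref{eqn:necessary})?
\end{problem}

This is a question about copulas. By Sklar's theorem \cite{Nelsen} every coupling has the form $(F_1^{-1}(U),F_2^{-1}(V))$, where $(U,V)$ is distributed according to a copula. For marginals with densities, that copula is absolutely continuous exactly when $(X,Y)$ has a joint density. After a change of sign, the problem asks for the possible laws of a sum of two risks with unknown dependence \cite{BJW,MWW}.

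We treat marginals that are wide compared with $Z$. After rescaling, this is the case of small $\Delta$ in \cite{BBP}. By translating $Y$ we may suppose that $\E Z=0$. For $B\geq1$, let $\mathcal Z_B$ be the class of all $Z$ with
\[
\E Z=0,\qquad |Z|\leq B,\qquad \E Z^2\geq1/B.
\]
The marginals are described by a shape $f$, a shift of quantiles $D$, and a scale $\sigma$.

\begin{assumption}\label{ass:main}
The variable $W$ has a unimodal density $f\in C^3(\RR)$, and $\int(1+|w|)|f^{(j)}(w)|dw<\infty$ for $j=1,2,3$. The function $D\in C^4(\RR)$ is bounded together with its first four derivatives. With $J=\{f>0\}$, one of the following holds:
\begin{enumerate}
\item[(a)] $D'$ vanishes outside a compact subinterval of $J$;
\item[(b)] $J=\RR$, $f$ is log-concave, and $D'(w)\to0$ as $|w|\to\infty$.
\end{enumerate}
For $\sigma>\sup|D'|$, $F_1$ is the law of $\sigma W$ and $F_2$ is the law of $\sigma W+D(W)$.
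\end{assumption}

Thus $Z_*$ has the law of $D(W)$. The choice $D=0$ gives equal marginals, for instance normal, logistic or Student. For a function $\Psi$ on $\RR$ define
\begin{equation}
\mathcal R(\Psi)=\sum_{n=0}^\infty\sup\left\{\frac{|\Psi(t)|}{\eta(t)}:\ n\leq|t|<n+1,\ |t|\geq\frac1{2B}\right\},
\end{equation}
with $0/0=0$ and $x/0=\infty$ for $x>0$. By Proposition \ref{pro:necessary}, each term of $\mathcal R(\psi_2-\varphi\psi_1)$ is at most $1$ when $Z$ is attainable. The main result is a converse.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold, and let $B\geq1$ and $0<\theta<1$. There is $\varepsilon>0$, depending only on $f,D,B,\theta$, with the following property. If $\sigma\geq1/\varepsilon$, $Z\in\mathcal Z_B$,
\begin{equation}\label{eqn:sufficient}
Z_*\cx\theta Z\quad\text{and}\quad\mathcal R(\psi_2-\varphi\psi_1)\leq\varepsilon,
\end{equation}
then $Z$ is attainable. If $Z$ has a density, it is attained by an absolutely continuous copula.
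\end{theorem}

All three laws are matched exactly. No regularity is asked of $Z$, and $\varepsilon$ does not depend on how close $Z$ is to an arithmetic progression. When $Z$ is regular, the assumptions on shape, smoothness and tails of the marginals can be dropped.

\begin{theorem}\label{thm:rough}
Let $Z$ be centered, with a density that vanishes outside a bounded interval $(a,b)$ and is bounded away from zero on its compact subsets. Let $0<\theta<1$. There is $\varepsilon>0$, depending only on $\nu$ and $\theta$, with the following property. If $F_1,F_2$ have densities of total variation at most $\varepsilon$, and $Z_*\cx\theta Z$, then $Z$ is attained by an absolutely continuous copula.
\end{theorem}

For example, given such a $Z$, for every small $\delta>0$ there is an absolutely continuous copula under which $V-U$ has the law of $\delta Z$. The two theorems do not decide the borderline cases between (\ref{eqn:necessary}) and (\ref{eqn:sufficient}), and they do not cover unbounded differences.

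Sections \ref{sec:flows} and \ref{sec:difference} use difference equations to construct a coupling that is correct except for a small error in one marginal. Earlier work is discussed in Section \ref{sec:comparison}. In Section \ref{sec:exact} we remove the error by solving a division problem for entire functions, and Theorem \ref{thm:main} follows. Section \ref{sec:rough} contains the proof of Theorem \ref{thm:rough}. Sampling and toxicology are the subjects of Sections \ref{sec:sampling} and \ref{sec:toxicology}.

Each of the following corollaries isolates one of the two obstructions.

\begin{corollary}\label{cor:convex}
Let Assumption \ref{ass:main} hold. Let $Z$ be bounded and centered with $\limsup_{|t|\to\infty}|\varphi(t)|<1$. If $D(W)\cx\theta Z$ for some $\theta\in(0,1)$, then $Z$ is attainable for all large $\sigma$. If $D(W)\cx Z$ fails, it is attainable for no $\sigma$.
\end{corollary}
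\begin{proof}
We have $|\varphi(t)|<1$ for $t\neq0$, since otherwise $|\varphi|$ would be periodic. Hence $\eta\geq1-|\varphi|$ is bounded below on $|t|\geq1/(2B)$. By (\ref{eqn:derivatives}) below, $|\psi_i(t)|\leq C(\sigma|t|)^{-3}$. So $\mathcal R(\psi_2-\varphi\psi_1)\to0$ as $\sigma\to\infty$. The last claim follows from Proposition \ref{pro:necessary}.
\end{proof}

\begin{corollary}\label{cor:scale}
Let $W$ be standard normal, logistic or Cauchy, with characteristic function $\psi$, and let both marginals be the law of $\sigma W$. For $Z\in\mathcal Z_B$ put
\[
\sigma_Z=\inf\{\sigma>0:\ \psi(\sigma t)|1-\varphi(t)|\leq\eta(t)\text{ for all }t\in\RR\}\in[0,\infty].
\]
Then $Z$ is not attainable for $\sigma<\sigma_Z$. It is attainable for $\sigma^2\geq\sigma_Z^2+C$ in the normal case, and for $\sigma\geq\sigma_Z+C$ in the other two cases. Here $C$ depends only on $B$.
\end{corollary}
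\begin{proof}
The first claim follows from Proposition \ref{pro:necessary}. If $\sigma_Z<\infty$, the defining inequality holds at $\sigma_Z$ by continuity. In the normal case it follows that $\psi(\sigma t)|1-\varphi(t)|\leq e^{-Ct^2/2}\eta(t)$. In the other cases $\psi(t)$ equals $\pi t/\sinh\pi t$ or $e^{-|t|}$. These functions are decreasing and log-concave on $[0,\infty)$, so $\psi(\sigma t)\leq\psi(\sigma_Zt)\psi(Ct)$. For large $C$, Theorem \ref{thm:main} applies with $D=0$ and $\theta=1/2$.
\end{proof}

\begin{example}
Let $W$ be standard normal with distribution function $\Phi$, and let $D=k(2\Phi-1)$ with $k>0$. Then $Z_*$ is uniform on $[-k,k]$. Let $Z$ have density $(1-|z|)_+$. In terms of integrated quantile functions, $Z_*\cx Z$ says that $k(1-u)\leq1-\frac23\sqrt{2u}$ for $0<u\leq1/2$, which means $k\leq2/3$. So $Z$ is attainable for all large $\sigma$ if $k<2/3$, and never if $k>2/3$.
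\end{example}

\begin{example}
Let $Z=S+\delta V$, where $S$ is a random sign, $V$ is independent of $S$ and uniform on $[-1,1]$, and $0<\delta\leq1/2$. The least variance of equal normal marginals for which $Z$ is attainable is
\begin{equation}\label{eqn:example}
\frac2{\pi^2}\log\frac1\delta+O(1).
\end{equation}
Indeed, $|1-\varphi(\pi)|\geq1$ and $\eta(\pi)\leq2\pi\delta$, which gives the lower bound. Conditioning on $V$ or on $S$ gives $\eta(t)\geq c\max\{|\sin t|,\min(1,\delta|t|)\}$. Hence $|1-\varphi|/\eta\leq C|t|$ for $|t|\leq1$, and $|1-\varphi|/\eta\leq C\delta^{-t^2/\pi^2}$ for $|t|\geq1$. For the latter, use the sine when $|t|\leq\pi-\delta^{1/\pi^2}$ and the other term otherwise. Corollary \ref{cor:scale} now gives (\ref{eqn:example}).
\end{example}

\begin{proof}[Proof of Proposition \ref{pro:necessary}]
For every coupling and every real $k$,
\[
\E(Y-X-k)_+=\int P(X+k\leq x<Y)\,dx\geq\int(F_1(x-k)-F_2(x))_+\,dx,
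\]
with equality for $(F_1^{-1}(U),F_2^{-1}(U))$. The same holds with $X$ and $Y$ exchanged, so $Z_*\cx Z$. The second condition follows from $\psi_2(t)-\varphi(t)\psi_1(t)=\E[e^{itX}(e^{it(Y-X)}-\varphi(t))]$.
\end{proof}

\section{Flows and couplings}\label{sec:flows}
Up to the end of Section \ref{sec:exact}, $Z\in\mathcal Z_B$. The positive constants $c,C$, and those implied by $O(\cdot)$ and by ``large $\sigma$'', depend only on $f,D,B,\theta$. We write $\hat h(\zeta)=\int e^{i\zeta x}h(x)dx$. We fix a smooth probability density $\kappa$ supported in $[-1,1]$ with $\kappa(0)>0$.

\begin{definition}
A \emph{flow} is a real function $p(x,z)$ that is integrable with respect to $dx\,\nu(dz)$. Its marginals are
\[
p_X(x)=\E\,p(x,Z),\qquad p_Y(y)=\E\,p(y-Z,Z),\qquad p_Z(z)=\int p(x,z)dx.
\]
\end{definition}

One may think of $p(x,z)$ as the mass that moves from $x$ to $x+z$. Let $f_1,f_2$ be the densities of $F_1,F_2$. A flow $p\geq0$ with $p_X=f_1$, $p_Y=f_2$ and $p_Z=1$ describes a pair $(X,Y-X)$ that attains $\nu$. If $\nu$ has a density, so does this pair, and hence so does $(X,Y)$.

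We need two identities, valid for every flow. Both follow from Fubini's theorem:
\begin{gather}
\int_\RR\int_{-\infty}^x(p_X-p_Y)(y)\,dy\,dx=\E[Zp_Z(Z)],\label{eqn:moment}\\
\hat p_Y(t)-\varphi(t)\hat p_X(t)=\E[\hat p(t,Z)(e^{itZ}-\varphi(t))].\label{eqn:fourier}
\end{gather}
In the same way, every coupling with bounded difference has $\E(Y-X)=\int(F_1-F_2)$.

The definitions of $\varphi$ and $\eta$ make sense for complex arguments. Note that $\eta(\zeta)\leq2\E|e^{i\zeta Z}-\gamma|$ for every constant $\gamma$.

\begin{lemma}\label{lem:eta}
We have $P(Z\geq c)\geq c$ and $P(Z\leq-c)\geq c$. Moreover:
\begin{enumerate}
\item[(i)] $\eta(\zeta)\geq c|\im\zeta|$ for all $\zeta\in\CC$;
\item[(ii)] $\eta(\re\zeta)\leq C\eta(\zeta)$ if $|\im\zeta|\leq1$;
\item[(iii)] $\eta(s)+\eta(t)\geq c|s-t|$ for real $s,t$ with $|s-t|\leq1/B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $|Z|\leq B$ and $\E Z_+=\E Z_-\geq1/(2B^2)$. Thus $|e^{i\zeta Z}|$ is at least $1+c|\im\zeta|$ with probability at least $c$, and at most $1$ with probability at least $c$. This gives (i). Statement (ii) follows from (i), because $\eta$ is $C$-Lipschitz on the strip $|\im\zeta|\leq1$.

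For (iii), let $Z'$ be an independent copy of $Z$. The function $N(t)=\E|e^{it(Z-Z')}-1|$ is even and subadditive, and $N\leq2\eta$. For $|t|\leq1/B$ we have $N(t)\geq\frac2\pi|t|\,\E|Z-Z'|\geq c|t|$.
\end{proof}

\section{Difference equations for an approximate coupling}\label{sec:difference}
In this section Assumption \ref{ass:main} holds, $D(W)\cx\theta Z$, and $\sigma$ is large. In particular $\E D(W)=0$ and $|D|\leq B$. A common translation of the marginals lets us assume that $0$ is a mode of $f$. The Fourier condition is not used here.

\begin{theorem}\label{thm:approximate}
There is a flow $p\geq0$ with $p_X=f_1$, $p_Z=1$ and $p_Y=f_2-H$, such that:
\begin{enumerate}
\item[(i)] $H\in C^2$ is supported in $[-2B,2B]$, $|H''|\leq C\sigma^{-3}$, and $\int H=\int xH=0$;
\item[(ii)] $p(x,z)\geq c/\sigma$ for $|x|\leq c\sigma$;
\item[(iii)] $|\hat p(t,z)|\leq C/(\sigma t^2)$ for real $t\neq0$.
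\end{enumerate}
\end{theorem}

Most of the mass will be moved by a slowly varying flow. The rest, which includes the tails, will be moved by pairs of steps $a<b$ that lie on either side of the range of $D$.

\begin{lemma}\label{lem:tails}
There is a constant $c_0>0$ such that both
\[
S_-=[-B,\inf D-c_0]\quad\text{and}\quad S_+=[\sup D+c_0,B]
\]
have $\nu$-measure at least $c_0$. For every sufficiently large compact interval $K\subset J$, all large $\sigma$, and all $a\in S_-$, $b\in S_+$,
\begin{equation}\label{eqn:tails}
f_1(y-b)\leq f_2(y)\leq f_1(y-a)\quad\text{for $y$ to the left of }\sigma K.
\end{equation}
The reverse inequalities hold to the right of $\sigma K$. Finally,
\begin{equation}\label{eqn:derivatives}
\int(\sigma+|x|)|f_i^{(j)}(x)|dx\leq C\sigma^{1-j},\qquad i=1,2,\quad j=1,2,3.
\end{equation}
\end{lemma}
\begin{proof}
If $D=0$, the first claim is in Lemma \ref{lem:eta}. Otherwise $\sup D>0$, and this is also the supremum over $J$. Fix $k$ with $\sup D<k<\sup D/\theta$. Then
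\[
B\,P(Z>k)\geq\E(Z-k)_+\geq\E(D(W)/\theta-k)_+>0.
\]
The set $S_-$ is treated in the same way.

For $y=\sigma w+D(w)$ we have
\[
\sigma f_2(y)=\frac{f(w)}{1+D'(w)/\sigma},\qquad\sigma f_1(y-z)=f\Big(w+\frac{D(w)-z}\sigma\Big).
\]
In case (a), $D'(w)=0$ in the left tail, and (\ref{eqn:tails}) follows from monotonicity of $f$. In case (b), $f'/f\geq\gamma>0$ in the left tail. There $\sigma f_1(y-a)\geq e^{\gamma c_0/\sigma}f(w)$ and $\sigma f_1(y-b)\leq e^{-\gamma c_0/\sigma}f(w)$. So (\ref{eqn:tails}) holds as soon as $|D'(w)|\leq\gamma c_0/2$. The right tail is symmetric.

By the chain rule, $\sigma^{j+1}f_2^{(j)}(y)$ is a combination of $f(w),\dots,f^{(j)}(w)$ with bounded coefficients. In case (a) the coefficient of $f(w)$ has compact support. In case (b) we have $\int|w|f<\infty$. This proves (\ref{eqn:derivatives}).
\end{proof}

Let $\nu_\pm$ be $\nu$ conditioned on $S_\pm$. Fix $\lambda\in(0,1/4)$ with $(B^2+4/c_0)\lambda\leq(1-\theta)/2$. Choose finitely many nonzero smooth functions $\chi_i\geq0$ with compact supports in $J$, such that $D$ varies by at most $\lambda$ on each support and $\chi=\sum\chi_i$ satisfies
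\[
\chi\leq1-\lambda,\qquad\chi(0)>0,\qquad s:=\E[1-\chi(W)]\leq2\lambda.
\]
These choices do not depend on $\nu$. Fix $K$ as in Lemma \ref{lem:tails}, with the support of $\chi$ in its interior.

Put $\bar d=\E[(1-\chi(W))D(W)]/s$. For $a\in S_-$ and $b\in S_+$, let $\nu_{a,b}$ be the law on $\{a,b\}$ with mean $\bar d$. Define a function $g$ by
\[
g\,\nu=s\iint\nu_{a,b}\,\nu_-(da)\nu_+(db).
\]
Then $0\leq g\leq s/c_0$, $\E g(Z)=s$ and $\E[Zg(Z)]=s\bar d$. The measure $g\nu$ is the part of $\nu$ that we reserve for the pairs of steps.

\begin{lemma}\label{lem:bulk}
There is a function $P(w,z)$, vanishing where $\chi(w)=0$ and bounded by $C$ together with three $w$-derivatives, such that $P\geq\frac{1-\theta}2f\chi$ and
\[
\E P(\cdot,Z)=f\chi,\qquad\E[ZP(\cdot,Z)]=f\chi D,\qquad\int P(w,z)dw=1-g(z).
\]
\end{lemma}
\begin{proof}
By Strassen's theorem \cite{Strassen}, integrable variables with $Z'\cx Z$ can be coupled so that $\E[Z|Z']=Z'$. So $W$ and $Z$ have a coupling with $\E[Z|W]=D(W)/\theta$. Use it with probability $\theta$, and the independent coupling with probability $1-\theta$. Then $\E[Z|W]=D(W)$. With $m_i=\E\chi_i(W)$, put
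\[
k_i(z)=\frac{\E[\chi_i(W)|Z=z]}{m_i},\qquad d_i=\frac{\E[\chi_i(W)D(W)]}{m_i},\qquad e=1-\sum_i m_ik_i.
\]
We have $1-\theta\leq k_i\leq1/m_i$, $\E k_i(Z)=1$ and $\E[Zk_i(Z)]=d_i$. Also $0\leq e\leq1$, $\E e(Z)=s$ and $\E[Ze(Z)]=s\bar d$. Define
\[
P(w,z)=f(w)\sum_i\chi_i(w)\left(k_i(z)+\frac{(D(w)-d_i)z}{\E Z^2}+\frac{e(z)-g(z)}{1-s}\right).
\]
The three identities follow by integration, using $\sum m_i=1-s$. On the support of $\chi_i$, the bracket is at least $1-\theta-B^2\lambda-4\lambda/c_0\geq(1-\theta)/2$.
\end{proof}

Put $p^0(x,z)=\sigma^{-1}P(x/\sigma,z)$. It remains to couple
\[
r_1=f_1-p^0_X=(1-\chi(\cdot/\sigma))f_1\quad\text{and}\quad r_2=f_2-p^0_Y.
\]
Both functions have integral $s$ and satisfy the bounds (\ref{eqn:derivatives}). Outside $\sigma K$ they agree with $f_1$ and $f_2$. Let $R_i(x)=\int_{-\infty}^xr_i$.

From $F_2(x+D(x/\sigma))=F_1(x)$ and Taylor's formula we get $F_2=F_1-D(\cdot/\sigma)f_1+O(\sigma^{-2})$. By Lemma \ref{lem:bulk}, the primitives of $p^0_Y$ and $p^0_X$ satisfy the same relation with $p^0_X$ in place of $f_1$. Subtracting, and using (\ref{eqn:moment}) for the second formula, we obtain
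\begin{equation}\label{eqn:R}
R_2(x)=R_1(x)-D(x/\sigma)r_1(x)+O(\sigma^{-2}),\qquad\int(R_1-R_2)=s\bar d.
\end{equation}

\begin{lemma}\label{lem:twostep}
For $a\in S_-$ and $b\in S_+$ there are $C^2$ functions $\alpha,\beta\geq0$, measurable in $(a,b)$, with
\begin{equation}\label{eqn:system}
\alpha+\beta=r_1,\qquad\alpha(y-a)+\beta(y-b)=r_2(y)+h(y).
\end{equation}
Here $h$ is supported in $[-2B,2B]$ and $|h''|\leq C\sigma^{-3}$. Moreover $\int(|\alpha''|+|\beta''|)\leq C/\sigma$, and
\begin{equation}\label{eqn:masses}
\int\alpha=s\,\nu_{a,b}\{a\}+O(\sigma^{-3}),\qquad\int\beta=s\,\nu_{a,b}\{b\}+O(\sigma^{-3}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=b-a\in[2c_0,2B]$ and $y_n=x+a+n\ell$. With $h=0$, the system (\ref{eqn:system}) can be solved from the left or from the right:
\begin{align*}
\alpha^-(x)&=\sum_{n\leq0}\big(r_2(y_n)-r_1(y_n-b)\big),&\beta^-(x)&=\sum_{n\leq0}\big(r_1(y_n-a)-r_2(y_n)\big),\\
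\alpha^+(x)&=\sum_{n\geq1}\big(r_1(y_n-b)-r_2(y_n)\big),&\beta^+(x)&=\sum_{n\geq1}\big(r_2(y_n)-r_1(y_n-a)\big).
\end{align*}
Since $r_i$ and its first three derivatives are integrable, the series converge locally uniformly with two derivatives. The equations follow by telescoping. By Lemma \ref{lem:tails}, $\alpha^-,\beta^-\geq0$ to the left of $\sigma K$, and $\alpha^+,\beta^+\geq0$ to the right of it.

The discrepancy between the two solutions,
\[
d(x)=\beta^-(x)-\beta^+(x)=\sum_{n\in\mathbb Z}\big(r_1(y_n-a)-r_2(y_n)\big),
\]
has period $\ell$, and $\int_0^\ell|d'''|\leq C\sigma^{-3}$. Each of $d,d',d''$ has mean zero over a period, so each is $O(\sigma^{-3})$. Let $\tau$ be a fixed smooth function, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put
\[
\beta=\beta^++\tau d,\qquad\alpha=\alpha^+-\tau d.
\]
Then (\ref{eqn:system}) holds with $h(y)=d(y-a)(\tau(y-b)-\tau(y-a))$, which has the stated properties.

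We already know that $\alpha,\beta\geq0$ outside $\sigma K$. The midpoint rule has error at most $C\int(|r_1''|+|r_2''|)$, so by (\ref{eqn:R})
\[
\beta^-(x)=\frac{R_1(x+\ell/2)-R_2(x+a+\ell/2)}\ell+O(\sigma^{-2})=r_1(x)\frac{D(x/\sigma)-a}\ell+O(\sigma^{-2}).
\]
The same expansion holds for $\beta$, and hence $\alpha=r_1(b-D(\cdot/\sigma))/\ell+O(\sigma^{-2})$. On $\sigma K$ we have $r_1\geq\lambda f_1\geq c/\sigma$. So $\alpha,\beta>0$ there.

Integrating the series term by term gives
\[
\int_{-\infty}^1|(\beta^-)''|+\int_{-1}^\infty|(\beta^+)''|\leq C\int(1+|y|)(|r_1''|+|r_2''|)dy\leq C/\sigma.
\]
This bounds $\int|\beta''|$, and also $\int|\alpha''|$ because $\alpha=r_1-\beta$.

Finally, (\ref{eqn:system}) gives $\int\alpha+\int\beta=s$ and $\int h=0$. The argument for (\ref{eqn:moment}), together with (\ref{eqn:R}), gives $a\int\alpha+b\int\beta=s\bar d+O(\sigma^{-3})$. These two linear equations yield (\ref{eqn:masses}).
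\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approximate}]
Write $\alpha_{a,b},\beta_{a,b}$ for the functions of Lemma \ref{lem:twostep}, and set
\[
p^1(x,z)=\frac{1_{S_-}(z)}{\nu(S_-)}\int\alpha_{z,b}(x)\nu_+(db)+\frac{1_{S_+}(z)}{\nu(S_+)}\int\beta_{a,z}(x)\nu_-(da).
\]
Then $p^1\geq0$, $p^1_X=r_1$ and $p^1_Z=g+O(\sigma^{-3})$. Also $p^1_Y-r_2$ is an average of the functions $h$. Put
\[
p(x,z)=p^0(x,z)+p^1(x,z)+\kappa(x)\big(g(z)-p^1_Z(z)\big).
\]
Clearly $p_Z=1$. Since $\E g(Z)=s=\E p^1_Z(Z)$, we also have $p_X=f_1$.

The last term of $p$ is $O(\sigma^{-3})$ and vanishes for $|x|>1$, while $p^0\geq c/\sigma$ for $|x|\leq c\sigma$. This proves $p\geq0$ and (ii). The support and size of $H=f_2-p_Y$ follow from Lemma \ref{lem:twostep}. Its integral is zero because $p_Y$ is a probability density. Its first moment is zero by (\ref{eqn:moment}), since $\int(F_1-F_2)=\E D(W)=0=\E Z$. Statement (iii) follows from $\int|\partial_x^2p(x,z)|dx\leq C/\sigma$.
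\end{proof}

\section{Comparison with other methods}\label{sec:comparison}
The differential equations of \cite{BBP} prescribe the support of a copula, but not the law of $Y-X$. Makarov \cite{Makarov} and R\"uschendorf \cite{Ruschendorf}, answering a question of Kolmogorov, found the best bounds for the distribution function of a sum at a single point. Duality in the style of \cite{Strassen} characterizes the attainable laws, but by inequalities for all triples of test functions. The conditions (\ref{eqn:necessary}) involve just two one-parameter families.

Explicit criteria are known for special shapes. Wang and Wang \cite{WW} decide when laws with monotone densities admit a constant sum. Mao, Wang and Wang \cite{MWW} show that convex order characterizes the sums of three or more standard uniform variables. For two variables they settle the unimodal and two-point sums, and an arithmetic condition appears in the latter case. Two uniform marginals, including lattice-valued sums, are studied further in \cite{CK}.

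For normal marginals, Song \cite{Song} shows that centered Lipschitz images of a Gaussian are sums of two Gaussians. Every sufficiently subgaussian centered law is a sum of three standard Gaussians \cite{Song,HST}. Two do not suffice \cite{Talagrand,LSS}, and the second condition in (\ref{eqn:necessary}) is a quantitative form of the parity obstruction noted in \cite{LSS}. Liu, Sah and Sawhney \cite{LSS} construct walks with steps in $\{0,\pm1\}$ or $\{\pm1,2\}$ that preserve a normal law. The series in Lemma \ref{lem:twostep} extend their alternating series to arbitrary pairs of steps and unequal marginals.

Solving convolution equations by division in algebras of entire functions is a classical method \cite{Hormander,Skoda}. A direct use of it here would lose a power of $\eta$ at resonant frequencies. Lemma \ref{lem:local} allows us to divide by $\eta$ only once. This is why the same ratio occurs in the necessary and in the sufficient condition.

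\section{Exact couplings with prescribed difference}\label{sec:exact}
We now construct a signed flow that cancels the error $H$. Let $L_0$ be the space of bounded complex functions $b$ with $\E b(Z)=0$. For $b\in L_0$ put $\langle b\rangle(\zeta)=\E[b(Z)e^{i\zeta Z}]$. A product $k(x)b(z)$ has $X$-marginal zero, and its $Y$-marginal has transform $\hat k\langle b\rangle$. So we must write $\hat H$ as a combination of functions $\langle b\rangle$. We begin near a single point.

\begin{lemma}\label{lem:local}
For every $w\in\CC$ there are an entire function $m=m_w$ and $b\in L_0$ with
\[
|m(\zeta)|\leq Ce^{B|\im\zeta|},\qquad|m(w)|\geq c,\qquad|b|\leq C,
\]
for which one of the following holds.
\begin{enumerate}
\item[(N)] $m=\langle b\rangle$.
\item[(R)] There is a real $t$ with $|t-w|\leq1$, and either $t=0$ or $|t|\geq1/(2B)$, such that
\[
(\zeta-t)m=\langle b\rangle,\qquad\eta(t)m=m\langle\tilde b\rangle-\tilde m\langle b\rangle.
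\]
Here $\tilde b\in L_0$, $|\tilde b|\leq2$, and $\tilde m$ is entire with $|\tilde m(\zeta)|\leq Ce^{B|\im\zeta|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a unimodular function $v$ with $v(z)(e^{iwz}-\varphi(w))\geq0$, and put $b_w=v-\E v(Z)$. Then $|b_w|\leq2$ and $\langle b_w\rangle(w)=\eta(w)$. Let $\eta_0$ be a small constant. If $\eta(w)\geq\eta_0$, then (N) holds with $b=b_w$.

Suppose that $\eta(w)<\eta_0$. The constants in the rest of the proof do not depend on $\eta_0$. Let $t$ minimize $\eta$ on $I=[\re w-1/B,\re w+1/B]$, with $t=0$ if $0\in I$. By Lemma \ref{lem:eta}, $\eta(t)\leq C\eta_0$ and $|t-w|\leq C\eta_0$. In particular $t=0$ or $|t|\geq1/(2B)$.

Write $e=e^{itZ}$. We claim that the $L^1$ distance from $iZe$ to the span of $1$ and $e$ is at least $c$. Since $|\varphi(t)|\geq1-\eta(t)$, its distance to the constants is at least
\[
\tfrac12|\varphi(t)|\,\E|Z|-B\eta(t)\geq c_1>0.
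\]
This settles the case $\eta(t)=0$. Otherwise suppose that, for some constants $\gamma_0,\gamma_1$,
\[
\vartheta:=\E\left|iZe-\gamma_0-\gamma_1\frac{e-\varphi(t)}{\eta(t)}\right|\leq\frac{c_1}2.
\]
Then $|\gamma_1|\geq c_1/2$. At the point $\zeta=t-\eta(t)/\gamma_1$ we have
\[
e^{i\zeta Z}=e-\frac{\eta(t)}{\gamma_1}iZe+O(\eta(t)^2).
\]
This is within $C\eta(t)(\vartheta+\eta(t))$ of a constant in $L^1$. As $\re\zeta\in I$, minimality and Lemma \ref{lem:eta}(ii) give
\[
\eta(t)\leq\eta(\re\zeta)\leq C\eta(\zeta)\leq C\eta(t)(\vartheta+\eta(t)).
\]
For small $\eta_0$ this forces $\vartheta\geq c$, which proves the claim.

By the Hahn--Banach theorem there is $b\in L_0$ with $|b|\leq C$, $\E[b(Z)e]=0$ and $\E[b(Z)iZe]=1$. Take $\tilde b=b_t$, and define
\[
m(\zeta)=\E\Big[b(Z)\frac{e^{i\zeta Z}-e}{\zeta-t}\Big],\qquad\tilde m(\zeta)=\E\Big[\tilde b(Z)\frac{e^{i\zeta Z}-e}{\zeta-t}\Big].
\]
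The difference quotient is bounded by $Be^{B|\im\zeta|}$. We have $m(t)=1$, so Cauchy's estimate gives $|m(w)|\geq1/2$ for small $\eta_0$. Finally $\langle b\rangle=(\zeta-t)m$ and $\langle\tilde b\rangle=\eta(t)+(\zeta-t)\tilde m$, which give (R).
\end{proof}

To patch the functions $m_w$ together we use the following case of Skoda's theorem \cite[Th\'eor\`eme 1]{Skoda}. Let $g=(g_1,\dots,g_N)$, $N\geq2$, be holomorphic in a disc $\Omega\subset\CC$. Let $\Psi$ be subharmonic there, with $\int_\Omega|g|^{-6}e^{-\Psi}<\infty$. Then there is a holomorphic $h=(h_1,\dots,h_N)$ with
\begin{equation}\label{eqn:skoda}
\sum g_nh_n=1,\qquad\int_\Omega|h|^2|g|^{-4}e^{-\Psi}\leq2\int_\Omega|g|^{-6}e^{-\Psi}.
\end{equation}
Here $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:partition}
There are points $w_n\in\CC$, integers $j_n$ with $|\re w_n-j_n|\leq1$, weights $c_n>0$ with $\sum_{n:j_n=j}c_n\leq3$ for each $j$, and entire functions $a_n$ such that
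\[
\sum_na_nm_{w_n}=1,\qquad|a_n(\zeta)|\leq\frac{Cc_ne^{C|\im\zeta|}}{(1+|\re\zeta-j_n|)^2}.
\]
\end{lemma}
\begin{proof}
Cauchy's estimate gives $|m_w'(\zeta)|\leq Ce^{B|\im\zeta|}$. So in each square $[j,j+1]\times[l,l+1]$, with $j,l\in\mathbb Z$, we can choose $N_l\leq Ce^{2B|l|}$ points $w_n$ such that $\max_n|m_{w_n}|\geq c$ on the square. For these points set $j_n=j$ and $c_n=2^{-|l|}/N_l$.

Fix an integer $u$, and put $g_n=c_n(1+|j_n-u|)^{-2}m_{w_n}$. Then
\[
c(1+|\zeta-u|)^{-2}e^{-C|\im\zeta|}\leq|g(\zeta)|\leq\sum_n|g_n(\zeta)|\leq Ce^{B|\im\zeta|}.
\]
On the disc $|\zeta|<R$, the same bounds hold for the finite subfamily coming from the squares that meet the disc. Apply (\ref{eqn:skoda}) to this subfamily, with
\[
\Psi(\zeta)=7\log(1+|\zeta-u|^2)+C'|\im\zeta|.
\]
For large $C'$, the right side of (\ref{eqn:skoda}) is bounded independently of $R$ and $u$. The mean value inequality on unit discs gives
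\[
|h_n(\zeta)|\leq C(1+|\zeta-u|)^7e^{C|\im\zeta|},\qquad|\zeta|<R-1.
\]
Let $R\to\infty$. Montel's theorem and a diagonal argument yield entire functions $h_n^u$ with the same bound. By dominated convergence, $\sum_ng_nh_n^u=1$.

The function $S=\hat\kappa/(2\pi\kappa(0))$ satisfies $|S(\zeta)|\leq C(1+|\zeta|)^{-9}e^{|\im\zeta|}$. By Poisson summation, $\sum_{u\in\mathbb Z}S(\zeta-u)=1$. Set
\[
a_n(\zeta)=c_n\sum_{u\in\mathbb Z}(1+|j_n-u|)^{-2}S(\zeta-u)h_n^u(\zeta).
\]
All sums converge absolutely, so $\sum a_nm_{w_n}=1$. The bound on $a_n$ follows from $\sum_u(1+|j-u|)^{-2}(1+|\xi-u|)^{-2}\leq C(1+|\xi-j|)^{-2}$.
\end{proof}

\begin{theorem}\label{thm:correction}
Let $H\in C^2$ be real and supported in $[-2B,2B]$, with $|H''|\leq\delta$, $\int H=\int xH=0$ and $\mathcal R(\hat H)<\infty$. For every $L\geq1$ there is a flow $q$, vanishing for $|x|>L+C$, with
\[
q_X=0,\qquad q_Y=H,\qquad q_Z=0,\qquad|q|\leq C\big(\delta L+\mathcal R(\hat H)/L\big).
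\]
\end{theorem}
\begin{proof}
For real $t$, define the entire function
\[
K_t(\zeta)=\frac{\hat H(\zeta)-\hat H(t)\hat\kappa(L(\zeta-t))}{\zeta-t}.
\]
For real $\xi$ we have $|\hat H(\xi)|+|\hat H'(\xi)|\leq C\delta(1+|\xi|)^{-2}$ and $|1-\hat\kappa(L\xi)|\leq L|\xi|$. Treating $|\xi-t|\leq1$ and $|\xi-t|>1$ separately, we get
\begin{equation}\label{eqn:K}
|K_t(\xi)|\leq C\delta(1+|\xi|)^{-2}+C\delta L(1+|t|)^{-2}.
\end{equation}

For each point $w_n$ of Lemma \ref{lem:partition}, take the objects given by Lemma \ref{lem:local}. In case (N) put $Q_n(\zeta,z)=\hat H(\zeta)b(z)$. In case (R), with $t=t_n$, put
\[
Q_n(\zeta,z)=K_t(\zeta)b(z)+\frac{\hat H(t)}{\eta(t)}\hat\kappa(L(\zeta-t))\big(m(\zeta)\tilde b(z)-\tilde m(\zeta)b(z)\big).
\]
If $\eta(t)=0$, then $\hat H(t)=0$ by hypothesis, and the last term is omitted. This includes $t=0$. In all cases
\begin{equation}\label{eqn:Q}
\E\,Q_n(\zeta,Z)=0,\qquad\E[Q_n(\zeta,Z)e^{i\zeta Z}]=\hat H(\zeta)m_{w_n}(\zeta).
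\end{equation}

We have $|t_n-j_n|\leq2$, $\sum_n|a_n|\leq C$ on $\RR$, and $\int|\hat\kappa(L\xi)|d\xi\leq C/L$. So Lemma \ref{lem:partition} and (\ref{eqn:K}) give
\begin{align*}
\sum_n\int_\RR|a_n(\xi)|\sup_z|Q_n(\xi,z)|d\xi&\leq C\delta+C\delta L\sum_n\frac{c_n}{(1+|j_n|)^2}+\frac CL\sum_{n\text{ of type (R)}}c_n\frac{|\hat H(t_n)|}{\eta(t_n)}\\
&\leq CM,
\end{align*}
where $M=\delta L+\mathcal R(\hat H)/L$. Define
\[
q^0(x,z)=\re\sum_n\frac1{2\pi}\int_\RR e^{-i\xi x}a_n(\xi)Q_n(\xi,z)d\xi.
\]
The series converges uniformly, and $|q^0|\leq CM$. Each $a_nQ_n(\cdot,z)$ has exponential type at most $L+C$. By the Paley--Wiener theorem, each term vanishes for $|x|>L+C$. From (\ref{eqn:Q}) and $\sum a_nm_{w_n}=1$ we get $q^0_X=0$ and $q^0_Y=H$.

It remains to cancel $b_1=q^0_Z$. We have $|b_1|\leq CLM$ and $\E b_1(Z)=0$. By (\ref{eqn:moment}), $\E[Zb_1(Z)]=\int xH=0$. Let $b_2(z)=z/\E Z^2$, and put $A_i(x)=\E[b_i(Z)1_{\{Z>x\}}]$. These functions are supported in $[-B,B]$, and
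\[
A_i'=-b_i\nu,\qquad\int A_1=0,\qquad\int A_2=1.
\]
With $\kappa_L=L^{-1}\kappa(\cdot/L)$, let
\[
q^1(x,z)=(\kappa_L*A_2)(x)b_1(z)-(\kappa_L*A_1)(x)b_2(z).
\]
Then $q^1_X=0$, $q^1_Z=b_1$ and $q^1_Y=\kappa_L*(A_1*A_2'-A_2*A_1')=0$. Also $|q^1|\leq CM$, and $q^1$ vanishes for $|x|>L+B$. The flow $q=q^0-q^1$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $p$ and $H$ from Theorem \ref{thm:approximate}, with $p\geq c_2/\sigma$ for $|x|\leq c_2\sigma$. Since $\hat p_X=\psi_1$, identity (\ref{eqn:fourier}) and part (iii) of that theorem give
\[
|\hat H(t)|\leq|\psi_2(t)-\varphi(t)\psi_1(t)|+\frac{C\eta(t)}{\sigma t^2}.
\]
Hence $\mathcal R(\hat H)\leq\varepsilon+C/\sigma\leq C\varepsilon$. Apply Theorem \ref{thm:correction} with $\delta=C\sigma^{-3}$ and $L=c_2\sigma/2$. If $\varepsilon$ is small enough, then $q$ vanishes for $|x|>c_2\sigma$, and
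\[
|q|\leq C(\sigma^{-2}+\varepsilon/\sigma)\leq c_2/\sigma.
\]
So $p+q$ is a nonnegative flow with marginals $f_1$, $f_2$ and $1$. As noted in Section \ref{sec:flows}, this gives the required coupling, with a joint density when $Z$ has a density.
\end{proof}

\section{Marginals of small total variation}\label{sec:rough}
If $Z$ has a positive density on an interval, the leftover mass can be coupled by an ordinal sum of independence copulas \cite{Nelsen}. A fixed point argument then replaces the division of Section \ref{sec:exact}. In this section constants depend only on $\nu$ and $\theta$, and inverses are left continuous.

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $B=\max(|a|,b)$, $x_i=F_i^{-1}$ and $D=x_2-x_1$, a function on $(0,1)$. By convex order, $D$ takes values in $[\theta a,\theta b]$. Fix $\gamma\in(0,1)$ with $K=[\theta a-2\gamma,\theta b+2\gamma]\subset(a,b)$. We will choose $\lambda$ small, then $L$ large, then $\tau$ small, and finally $\varepsilon$ small.

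\emph{Step 1: good intervals.} Cut $\RR$ into intervals $I$ of length $L$. Let $h_I$ be the mean of $f_1$ on $I$, and let $I^*$ be the $1/\tau$-neighborhood of $I$. Call $I$ good if $h_I>0$ and both $f_1$ and $f_2$ have variation at most $\tau h_I$ on $I^*$. The other intervals have total $f_1$-mass at most $C(L,\tau)\varepsilon\leq\lambda$.

From now on $I$ denotes a good interval. On $I^*$ we have $f_1=h_I(1+O(\tau))$. Since $F_1(x-B)\leq F_2(x)\leq F_1(x+B)$, the mean of $f_2$ on the middle half of $I^*$ is $h_I(1+O(\tau))$. Hence $f_2=h_I(1+O(\tau))$ on all of $I^*$. It follows that $D$ varies by $O(\tau L)$ on $U_I=\{u:x_1(u)\in I\}$. Let $d_I$ be its mean there.

Let $\omega_I$ be the trapezoidal function that vanishes outside $I$ and within $\lambda L$ of its ends, and equals $1-\lambda$ at the points of $I$ at distance at least $2\lambda L$ from the ends. Put $m_I=h_I\int\omega_I$ and $s=1-\sum m_I$. Then $\lambda\leq s\leq C\lambda$.

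\emph{Step 2: a family of couplings.} Suppose that we are given probability laws $\pi_I$ on $[a,b]$ with means $d_I$. Move the mass $h_I\omega_I$ by an independent step of law $\pi_I$. What remains of the marginals is
\[
r_1=f_1-\sum h_I\omega_I,\qquad r_2=f_2-\sum h_I\,\omega_I*\pi_I.
\]
For $\lambda L>2B$, each subtracted term is supported in its own interval $I$. So $\lambda f_i/2\leq r_i\leq f_i$ for small $\tau$. Let $R_i$ and $\Omega_I$ be the primitives of $r_i$ and $\omega_I$ that vanish at $-\infty$. For $x=x_1(u)$,
\[
R_1(x)-R_2(x_2(u))=\sum_Ih_I\int\big(\Omega_I(x+D(u)-z)-\Omega_I(x)\big)\pi_I(dz).
\]
The term of index $I$ vanishes unless $x\in I$. In that case it is $h_I\,O(\tau L+1/(\lambda L))$ by Taylor's formula, while $r_2\geq\lambda h_I/4$ on $I^*$. The map $v(u)=R_1(x_1(u))$ is an increasing bijection from $(0,1)$ onto $(0,s)$, and it does not depend on the $\pi_I$. For large $L$ and small $\tau$ we conclude that
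\begin{equation}\label{eqn:quantiles}
R_1^{-1}(v(u))=x_1(u),\qquad|R_2^{-1}(v(u))-x_2(u)|\leq\gamma.
\end{equation}

Let $V_j$ be the image under $v$ of $\{u:j\gamma\leq x_1(u)+x_2(u)<(j+1)\gamma\}$. Couple $r_1$ and $r_2$ as follows. Choose $j$ with weight $|V_j|$, draw $v',v''$ independently and uniformly from $V_j$, and put $X=R_1^{-1}(v')$, $Y=R_2^{-1}(v'')$. For a given $j$, both $x_1$ and $x_2$ vary by at most $\gamma$. So $Y-X\in K$ by (\ref{eqn:quantiles}).

Given $j$, the variable $X$ is independent of $Y$, lies within $B+1$ of $j\gamma/2$, and has density at most $r_1/|V_j|$. Therefore the law of $Y-X$ in this part of the coupling, a measure of mass $s$, has density at most
\[
\sum_j\sup_{|x-j\gamma/2|\leq B+1}r_1(x)\leq C\big(s+\operatorname{TV}(r_1)\big)\leq C(\lambda+\varepsilon+2/L)\leq C_1\lambda.
\]
The two parts together couple $F_1$ and $F_2$ with a bounded difference, whose mean is $\int(F_1-F_2)=0$. So this measure has first moment $-\sum m_Id_I$.

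Let $\mathcal G$ be the set of measures on $K$ with mass $s$, with this first moment, and with density at most $C_1\lambda$. It is convex and weakly compact. The construction with $\pi_I=\delta_{d_I}$ shows that it is not empty.

\emph{Step 3: the fixed point.} As in Lemma \ref{lem:bulk}, Strassen's theorem gives $\nu=\int_0^1\nu_u\,du$, with probability laws $\nu_u\geq(1-\theta)\nu$ of mean $D(u)$. Let $\nu_I$ be the average of $\nu_u$ over $U_I$. The measure $e=\nu-\sum m_I\nu_I$ is nonnegative. It has the same mass and first moment as the members of $\mathcal G$. For $g\in\mathcal G$ put
\[
\pi_I=\nu_I+\frac{e-g}{1-s}.
\]
For small $\lambda$ we have $g/(1-s)\leq(1-\theta)\nu$, so $\pi_I$ is a probability law with mean $d_I$. Step 2 then produces a measure $T(g)\in\mathcal G$.

If $g$ converges weakly, then $R_2$ converges pointwise and $R_2^{-1}$ converges almost everywhere. So $T$ is continuous, and it has a fixed point $g$ by the Schauder--Tychonoff theorem. In the corresponding coupling, $Y-X$ has law $\sum m_I\pi_I+g=\nu$. In particular each $\pi_I$ has a density, so both parts of the coupling are absolutely continuous.
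\end{proof}

\section{Sampling}\label{sec:sampling}
To sample from a nonnegative flow $p$ with $p_Z=1$, draw $Z$ from $\nu$, draw $X$ from the density $p(\cdot,Z)$, and set $Y=X+Z$. The correction $q$ of Section \ref{sec:exact} is not given by a formula. The flow of Theorem \ref{thm:approximate} is, once the martingale coupling in Lemma \ref{lem:bulk} is known. For equal marginals one can take $k_i=1$. Sampling from this flow alone has the following guarantee.

\begin{corollary}
Let Assumption \ref{ass:main} hold, with $Z\in\mathcal Z_B$, $Z_*\cx\theta Z$ for some $\theta\in(0,1)$, and $\sigma$ large. Under the flow of Theorem \ref{thm:approximate}, $X$ and $Y-X$ have exactly the prescribed laws. The law of $Y$ is within $C\sigma^{-3}$ of $F_2$ in total variation distance, where $C=C(f,D,B,\theta)$.
\end{corollary}
\begin{proof}
By part (i) of that theorem, $\int|H|\leq C\sigma^{-3}$.
\end{proof}

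This holds even when resonance rules out an exact solution. A good numerical fit is therefore not evidence that a law is attainable.

\section{Application to toxicological probit models}\label{sec:toxicology}
In the agent-based model of \cite[Section 7]{BBP}, an individual exposed to a concentration $c(t)$ acquires injury $i$ when
\[
\alpha_i+\beta_i\log\int_0^tc(t')^{n_i}dt'\geq\gamma_i,
\]
where the threshold $\gamma_i$ is standard normal. Consider a common exponent $n_i=n$. The compatibility conditions of \cite{BBP} are then $\beta_i=\beta>0$ and $\alpha_i\geq\alpha_{i+1}$.

The logarithm of the toxic load that causes injury $i$ is $T_i=(\gamma_i-\alpha_i)/\beta$. Call $M_i=T_{i+1}-T_i$ the individual's \emph{safety margin}. The injuries occur in the right order when all $M_i\geq0$. We can now prescribe the laws of these margins.

\begin{theorem}
Let $\nu_1,\dots,\nu_{k-1}$ be laws on $[0,\infty)$ whose centered versions lie in $\mathcal Z_B$. Let $\sigma_1,\dots,\sigma_{k-1}$ be the scales assigned to the centered versions by Corollary \ref{cor:scale}, with $W$ normal. Standard normal thresholds $\gamma_1,\dots,\gamma_k$ with $M_i\sim\nu_i$ can exist only if
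\[
\int z\,\nu_i(dz)=\frac{\alpha_i-\alpha_{i+1}}\beta\ \text{ for all }i,\qquad\beta^{-2}\geq\max_i\sigma_i^2.
\]
They do exist if the means satisfy these equations and $\beta^{-2}\geq\max_i\sigma_i^2+C(B)$. They can then be chosen to form a Markov chain, with a joint density if every $\nu_i$ has a density.
\end{theorem}
\begin{proof}
The variables $\gamma_i/\beta$ are centered normal with variance $\beta^{-2}$. Their successive differences are $M_i-(\alpha_i-\alpha_{i+1})/\beta$. Corollary \ref{cor:scale} gives the necessary conditions. Under the sufficient conditions it gives a coupling of each consecutive pair, which has a density when $\nu_i$ does. Use the conditional laws of these couplings as transition kernels.
\end{proof}

The same proof applies to logit models, where the thresholds are logistic. The two conditions on the slope become $\beta^{-1}\geq\max_i\sigma_i$ and $\beta^{-1}\geq\max_i\sigma_i+C(B)$, with the logistic scales $\sigma_i$.

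\end{document}
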